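# A uniformly fast generator for Lagrange distributions with monotone offspring laws, and for related passage times

Claude

*Autonomous unpublished manuscript*

**Abstract:** One exact generator is given for all Lagrange distributions whose offspring law has mean at most one and satisfies $1>p_1\ge p_2\ge\cdots$. It uses only the distribution function, the quantile function and two incomplete moments of the offspring law. When these functions and elementary real operations have unit cost, the expected time is bounded by an absolute (but large) constant. Without monotonicity, the number of calls needed for $k$ ancestors can be of order $\log k$. Given the analogous functions, bounded expected time is also obtained for the upward passage times of all nonzero Lévy processes with no positive jumps, nonnegative mean and monotone Lévy density.

## 1. Introduction

Let $\xi$ be a random variable with $P(\xi=j)=p_j$, $j\ge0$, where $E\xi\le1$ and $p_1<1$. Let $S_n$ be the sum of $n$ independent copies of $\xi$. For an integer $k\ge1$, the Lagrange distribution is defined by

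$$P(T=n)=\frac kn\,P(S_n=n-k),\qquad n\ge k.\tag{1}$$

It is the law of the total progeny of a Galton–Watson process with $k$ ancestors and offspring law $(p_j)$ (Otter, 1949; Dwass, 1969). The general family of Consul and Shenton (1972) is obtained by first drawing $k$ at random. Except in section 5, we assume that

$$p_1\ge p_2\ge p_3\ge\cdots.\tag{2}$$

Every unimodal offspring law satisfies (2), since otherwise $p_j>p_0$ for some $j\ge2$, which forces $E\xi>1$. Among the laws covered are the following:

A. *Poisson offspring.* This gives the Borel–Tanner distribution and, for Poisson $k$, the Poisson-Poisson and Abel distributions.

B. *Binomial and negative binomial offspring.* These give the Consul and generalized negative binomial distributions.

C. *Power-law or tabulated offspring satisfying (2).* The variance may be infinite, and (1) usually has no closed form.

Devroye (1989) obtained uniformly bounded expected time for the Poisson-Poisson family, using three algorithms built on the explicit form of its probabilities. Rejection algorithms for some other explicit families are given by Bar-Lev and Ridder (2018). For general Lagrange distributions, Devroye (1992) proposed two methods. One runs the branching process, whose expected number of generations is infinite in the critical finite variance case. The other is a rejection method that requires the probabilities (1). We know of no earlier generator that is uniformly fast over a nonparametric class such as (2).

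Real arithmetic, comparisons, truncation, exp, log, the trigonometric functions and their inverses, and uniform variates are taken to have unit cost. The offspring law is a black box which returns, at unit cost,

$$M_i(y)=E\,\xi^i1_{\{\xi\le y\}}\quad(i=0,1,2),\qquad Q(w)=\min\{y\ge1:\Pi(y)\le w\},$$

where $y$ is an integer and $\Pi(y)=P(\xi>y)$. We prove the following:

A. One exact algorithm has bounded expected time over all $k$ and all offspring laws satisfying (2) (Theorem C1). For a tabulated law, the black box can be replaced by a set-up that does not depend on $k$ (Theorem C2).

B. If (2) is dropped, every exact algorithm needs at least a constant times $\log k$ calls on average for some law (Theorem C3).

C. Bounded expected time is also possible for the continuous analogues of (1), which include the inverse Gaussian and Ressel distributions (Theorem R1).

These are complexity results. The constants are very large and have not been evaluated, so for the Poisson-Poisson family itself the algorithms of Devroye (1989) remain the practical choice. All proofs are in section 7.

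Throughout, $C$ is an absolute constant that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$. We write $\log_+=\max(\log,0)$. The variables $U,U_i,W$ are independent and uniform on $(0,1)$.

## 2. Properties of the distribution

We begin with the discrete form of Khinchine's (1938) representation of a monotone law as a mixture of uniform laws. Put

$$A(y)=\Pi(y)+y\,p_{y+1},\qquad Y(w)=\min\{y\ge1:A(y)\le w\}.$$

**Lemma P1. Representation.** *The function $A$ is nonincreasing, $Y\ge Q$, and $\xi$ is distributed as $\lceil UY(W)\rceil-1_{\{W\ge1-p_0\}}$. The law $(q_j)$ of this variable given $W>w$ has mean at most one, is carried by $\{0,\dots,Y(w)\}$, and satisfies $q_1\ge q_2\ge\cdots$.*

We call $W$ the *rank* of an individual. Given its rank, the number of children is a *box* of *length* $Y(W)$. A box of length $y$ is uniform on $\{1,\dots,y\}$, except that a box of length one may also be the constant 0.

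Assume that $n\ge k\ge14$. Fix $w\in(0,1)$ and ranks $w_1,\dots,w_6<w_7=w$. Write

$$\ell_i=Y(w_i),\qquad b=\ell_7=\min_i\ell_i,\qquad \ell=\max_i\ell_i .$$

Let $\mu$, $\sigma^2$ and $\varphi$ be the mean, variance and characteristic function of $(q_j)$. Let $R$ be the sum of $n-7$ independent variables with that law, and let $Z$ be $R$ plus seven independent boxes of ranks $w_1,\dots,w_7$. Define

$$\tau^2=(n-7)\sigma^2+b^2,\qquad f=P(Z=n-k),\qquad \omega=\binom{n-1}{6}w^6(1-w)^{n-7}.$$

**Lemma P2. Mixture form.** *With $w_i=wU_i$ for $i\le6$,*

$$P(T=n)=k\int_0^1\omega\,Ef\,dw.\tag{3}$$

**Lemma P3. Characteristic function.** *For $|\theta|\le\pi$,*

$$|\varphi(\theta)|\le\exp\left(-\sigma^2\min(\theta^2,b^{-2})/40\right).$$

Comparable inequalities for unimodal Lévy processes appear in Bogdan, Grzywny and Ryznar (2014). The next lemma uses the standard device of cutting $R$ into two halves, with $\lfloor(n-7)/2\rfloor$ and $\lceil(n-7)/2\rceil$ terms.

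**Lemma P4. Local bounds.** *Let $Z'$ be $R$ plus six or seven independent boxes of arbitrary lengths at least $b$, the longest being $\ell'$. For all integers $j$, all $v\ge0$, and every event $\mathcal E$ determined by one half of $R$,*

$$P(Z'=j,\ \mathcal E)\le \frac{C\,P(\mathcal E)}{\tau+\ell'},\tag{4}$$

$$P(Z'=j,\ |R-ER|\ge v)\le\frac{C\,e^{-v/(2\tau)}}{\tau+\ell'},\tag{5}$$

$$P(Z'=j)\le\frac{C}{\tau+\ell'}\exp\left(-\frac{|j-ER|}{2(\tau+\ell')}\right).\tag{6}$$

Finally, define the following quantities, all available from the black box:

$$D(y)=1-E\min(\xi,y),\qquad V(y)=\operatorname{Var}\min(\xi,y),\qquad \gamma=\frac{D(k)}k+\frac{V(k)}{k^2}>0 .$$

**Lemma P5. The time scale.** *For all integers $h,y\ge1$,*

$$P(S_h\le h-k/4)\le64h\gamma,\qquad \gamma\le3\left(\frac{D(y)}k+\frac{V(y)}{k^2}\right).$$

## 3. Design of a generator

The Poisson-Poisson family has normal and inverse Gaussian limit laws. The class (2) has infinitely many types of limit, and for a fixed offspring law there may be none. A dominating curve therefore cannot be modelled on a limit density. Moreover, the probabilities (1) are not available for an acceptance test.

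We deal with both difficulties by generating $T$ together with the seven ranks in (3). Given the ranks, the other individuals have bounded offspring. The integrand, as a function of $n$, then lies under a Cauchy curve whose location and scale are known. After summation over $n$, the dependence on $w$ is dominated by one fixed density, scaled by $\gamma$. This holds for all offspring laws at once, so the parameter space need not be divided into regions.

The seven boxes also smooth the law of $Z$. As a result, $f$ can be approximated to precision $\varepsilon$, on its natural scale, at a cost of order $\varepsilon^{-3/4}$. Precision $\varepsilon$ is needed only with probability of order $\varepsilon$, so exact decisions have bounded expected cost.

Exact decisions from converging approximations are the series method of Devroye (1986a, chapter IV). Devroye (1986b) combined this method with numerical Fourier inversion, and Devroye (1988) used local limit theory to generate sums from a fixed law in constant expected time. Ranking jumps by size goes back to Ferguson and Klass (1972). Truncated means and variances are the data of the normal approximation of small jumps (Asmussen and Rosiński, 2001). Here they lead to an exact method.

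## 4. A universal rejection method

### 4.1. The dominating curve

The black box does not supply $Y$, but a rough value is cheap.

**Lemma C1.** *Start at $y=Q(v)$ and double $y$ until $A(y)\le v$. The result lies in $[Y(v),2Y(v))$. If $v$ is random with a nonincreasing density, the expected number of doublings is at most $C$.*

Let $y_i$ be the result for $v=w_i$, and set

$$d=D(y_7),\qquad s=\sqrt{V(y_7)/w}+\max_i y_i,\qquad
(c,\rho)=\begin{cases}(0,\ 1/w),& d\le ws,\\ (k/d,\ s/d),& d>ws,\end{cases}\tag{7}$$

$$x=nw,\qquad u=nd-k,\qquad G=\frac{\min(1,\gamma/w)^{1/8}}{(1+x)^3(1+|u|/s)^3}.\tag{8}$$

We propose $w$ from a density $r$ on $(0,\infty)$, and $n$ from a discretized Cauchy law $\kappa$:

$$r(w)=\frac1{16w}\min\left(\frac w\gamma,\frac\gamma w\right)^{1/8},\qquad
\kappa(n)=\frac1\pi\left(\arctan\frac{n+1-c}\rho-\arctan\frac{n-c}\rho\right).$$

**Lemma C2.** *There are absolute constants $C_1,C_2\ge1$ such that, for all $n\ge k\ge14$ and all ranks,*

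$$s\,\omega f\le C_1G^4,\qquad kG/s\le C_2\,r(w)\kappa(n).$$

Since $G\le1$, the integrand $k\omega f$ of (3) is at most $C_1C_2r(w)\kappa(n)$. The three spare powers of $G$ will pay for the acceptance test.

### 4.2. The acceptance test

**Lemma C3.** *For $0<\varepsilon\le G^4$, a number within $\varepsilon$ of $s\omega f$ can be computed deterministically in time $C(\varepsilon^{-3/4}+\Gamma)$, where*

$$\Gamma=\sum_{i=1}^7\log_+\frac{\ell_i}{1+|u-\ell_i|}.$$

### 4.3. The algorithm

When there are fewer than 14 ancestors, we first run the branching process, skipping over individuals with one child.

**Lagrange generator**

```
[SET-UP]
T0 ← 0.
WHILE 0 < k < 14
   Add to T0 a geometric variate on {1,2,...}
      with success probability 1 − p1.
   With probability p0/(1 − p1) set k ← k − 1.
   Otherwise generate U and set k ← k − 1 + Q(U Π(1)).
IF k = 0 THEN RETURN T0.
Compute γ.

[GENERATOR]
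REPEAT
   Accept ← False.
   Generate U and a fair sign, and set w ← γ U^(±8).
   IF w < 1 THEN
      Generate U1,...,U8. Set wi ← w Ui (i ≤ 6), w7 ← w.
      Compute y1,...,y7 (Lemma C1) and d, s, c, ρ from (7).
      n ← floor(c + ρ tan(π(U7 − 1/2))).
      IF n ≥ k THEN
         Compute G from (8). Set Θ ← U8 C1 C2 r(w) κ(n) s/k.
         IF Θ ≤ C1 G^4 THEN
            ε ← G^4.
            REPEAT
               ε ← ε/2.
               Compute F within ε of s ω f (Lemma C3).
            UNTIL |Θ − F| > ε.
            Accept ← [Θ < F].
UNTIL Accept.
RETURN T0 + n.
```

**Theorem C1. Complexity.** *Let $E\xi\le1$, $1>p_1\ge p_2\ge\cdots$ and $k\ge1$. The algorithm halts with probability one and returns a variate with law (1). Its expected number of operations and black box calls, set-up included, is bounded by an absolute constant.*

**Theorem C2. Tabulated laws.** *Suppose in addition that the offspring law is given as a table $p_0,\dots,p_J$ with $p_J>0$. After preprocessing in time $C(1+J+\log(1/p_J))$, a variate with law (1) can be generated for any $k$ in expected time $C$, without a black box.*

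## 5. The role of monotonicity

Some restriction on the offspring law cannot be avoided.

**Theorem C3. Lower bound.** *Let $k\ge3000$. Consider a generator for (1) that is exact for every offspring law of mean less than one, and that sees the law only through $M_0,M_1,M_2$ and $Q$. For some such law, its expected number of calls is at least $\frac15\lfloor\log_{100}(k/30)\rfloor$.*

## 6. Passage times of Lévy processes

Let $X$ be a Lévy process with no positive jumps, not identically zero, with $EX_1\ge0$ and Gaussian variance $\sigma_0^2\ge0$. Assume that the Lévy measure of $-X$ has a nonincreasing, right-continuous density $\nu$ on $(0,\infty)$. For real $k>0$, let $T_k$ be the first time that $X$ reaches $k$. The counterpart of (1) is Kendall's identity between measures on $(0,\infty)^2$ (Kendall, 1957; Bertoin, 1996, Corollary VII.3):

$$t\,P(T_k\in dt)\,dk=k\,P(X_t\in dk)\,dt.\tag{9}$$

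Brownian motion with drift gives the inverse Gaussian law. When $t-X_t$ is a standard gamma process, $T_k-k$ has the Ressel density treated by Devroye (1989). Other examples are M/G/1 busy periods with load at most one and nonincreasing service density, and spectrally negative tempered stable processes with nonnegative mean, including those of infinite variation.

Exact passage algorithms are known for classes of subordinators (González Cázares, Lin and Mijatović, 2023), for classes of processes of bounded variation (Chi, 2016), and for spectrally positive stable processes (Chi, 2018). They also produce overshoots, which do not arise here, but they rely on special structure of the small jumps.

The black box now supplies $\nu$ and

$$\Pi(y)=\int_y^\infty\nu,\qquad Q(w)=\inf\{y\ge0:\Pi(y)\le w\},$$

$$D(y)=EX_1+\int_y^\infty\Pi,\qquad V(y)=\sigma_0^2+\int_0^\infty\min(v,y)^2\nu(v)\,dv.$$

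Put $A(y)=\Pi(y)+y\nu(y)$ and $Y(w)=\inf\{y>0:A(y)\le w\}$. The algorithm changes in three ways:

A. The WHILE loop is omitted. If $\sigma_0=0$ and $\Pi(0)<\infty$, the value $k/D(0)$ is returned at once with probability $\exp(-k\Pi(0)/D(0))$.

B. Every $w>0$ is allowed. We take $y_i=0$ if $w_i\ge\Pi(0)$, and reject if $s=0$.

C. The integer $n$ is replaced by the Cauchy variate $t$ itself, which is rejected if $t\le0$. Now $\kappa$ is its density, and $\omega=x^6e^{-x}/6!$ with $x=tw$. The quantity $f$ is the density of $X_t$ at $k$ given the seven smallest ranks, as defined in the proof.

**Theorem R1. Complexity.** *For every such process $X$ and every $k>0$, the modified algorithm returns a variate distributed as $T_k$. Its expected number of operations and black box calls is bounded by an absolute constant.*

## 7. Appendix

**Proof of Lemma P1.** We have $A(0)=1-p_0$, $A(y)\to0$, and $A(y-1)-A(y)=y(p_y-p_{y+1})\ge0$. The proposed variable therefore equals $j\ge1$ with probability $\sum_{y\ge j}(p_y-p_{y+1})=p_j$. Since $A\ge\Pi$, we have $Y\ge Q$. Given $W>w$, the variable is a mixture of boxes of length at most $Y(w)$. Its conditional mean is at most $E\xi$ because $E(\xi\mid W)$ is nonincreasing in $W$. ∎

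**Proof of Lemma P2.** The seventh smallest of $n$ ranks has density $n\omega$. Given that it equals $w$, the six smaller ranks, in random order, are independent and uniform on $(0,w)$. The others are independent and uniform on $(w,1)$. Now apply (1). ∎

**Proof of Lemma P3.** Let $0<\theta\le\pi$ and $m=\min(\theta^2,b^{-2})$. For $1\le y\le b$,

$$\sum_{j=1}^y(1-\cos j\theta)\ge\frac{2m}{\pi^2}\sum_{j=1}^yj^2.\tag{10}$$

If $y\theta\le\pi$, this holds term by term. Otherwise $\sum_{j\le y}\cos j\theta\le\pi/(2\theta)<y/2$, so the left side exceeds $y/2$, while the right side is at most $2y/\pi^2$.

Since $\mu\le1$, some $a\in\{0,1\}$ has $q_a\ge1/4$. The sequence $(q_{a+j})_{j\ge1}$ is a nonnegative combination of indicators of sets $\{1,\dots,y\}$ with $y\le b$. Apply (10) to these, and, if $a=1$, apply it with $y=1$ to the atom $q_0$. This gives

$$1-|\varphi(\theta)|^2\ge q_a\sum_jq_j\bigl(1-\cos(j-a)\theta\bigr)\ge\frac{m}{2\pi^2}\sum_jq_j(j-a)^2\ge\frac{m\sigma^2}{20}.$$

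Finally, $|\varphi|\le\exp(-(1-|\varphi|^2)/2)$. ∎

**Proof of Lemma P4.** Condition on the half that determines $\mathcal E$. The other half has $h\ge(n-7)/3$ terms. Its sum with the boxes has point probabilities at most $1/\ell'$. Each box has characteristic function bounded by $\pi/(b|\theta|)$. By Fourier inversion and Lemma P3, the point probabilities are therefore also at most

$$C\int_{-\pi}^{\pi} e^{-\tau^2\min(\theta^2,b^{-2})/120}\min\bigl(1,(b\theta)^{-2}\bigr)\,d\theta\le\frac C\tau+\frac Cb\,e^{-\tau^2/(120b^2)}\le\frac C\tau .$$

This proves (4).

Each term of $R$ is within $b\le\tau$ of its mean. Since $e^v\le1+v+v^2$ for $|v|\le1$, either half $R'$ satisfies $E\exp(\pm(R'-ER')/\tau)\le e$. If $|R-ER|\ge v$, one half deviates by at least $v/2$. Thus (5) follows from (4) and Markov's inequality.

Finally, $Z'=j$ implies $|R-ER|\ge|j-ER|-7\ell'$, so (5) gives (6). ∎

**Proof of Lemma P5.** If $hD(k)>k/8$, the first bound exceeds one. Otherwise, replace each term of $S_h$ by its minimum with $k$. The new sum is no larger, and has mean at least $h-k/8$ and variance $hV(k)$. Chebyshev's inequality gives the bound.

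For the second inequality, write $\xi_y=\min(\xi,y)$. If $y\le k$, then $D(k)\le D(y)$ and

$$V(k)\le2V(y)+2E(\xi_k-\xi_y)^2\le2V(y)+2kD(y).$$

If $y>k$, then $V(k)\le V(y)$. Also, $E\xi_y\le1$ implies

$$\xi_y-\xi_k\le\frac{(\xi_y-E\xi_y)^2}{4(k-1)},$$

so that $D(k)\le D(y)+V(y)/k$. ∎

**Proof of Lemma C1.** The first claim follows from $Q\le Y$. A nonincreasing density is a mixture of uniform densities on intervals $(0,v_0)$. It thus suffices to show that, for $L=4,8,16,\dots$, the set

$$\{v<v_0:\ Y(v)>LQ(v)\}$$

has measure at most $4v_0/L$.

For $v$ in this set, let $m$ be the power of two with $m\le Q(v)<2m$. Then $\Pi(2m)\le v<A(Lm)$. By (2),

$$A(Lm)-\Pi(2m)\le2m\,p_{Lm+1}\le\frac4L\,P(Lm/2<\xi\le Lm).$$

The intervals $(Lm/2,Lm]$ are disjoint for different $m$. They lie to the right of $Q(v_0)$, because $Lm/2\ge2m>Q(v)\ge Q(v_0)$. Summing over $m$ gives at most $4\Pi(Q(v_0))/L\le4v_0/L$. ∎

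**Proof of Lemma C2.** Put $z=n-k$. On $\{W>w\}$ we have $\min(\xi,y_7)=\xi$. Hence

$$(1-w)\sigma^2\le V(y_7)\le\sigma^2+wy_7^2,\qquad|\mu-(1-d)|\le wy_7.\tag{11}$$

As $\sigma\le b$, it follows that $s^2\asymp\sigma^2/w+\ell^2$. Also $(\tau+\ell)^2\asymp x\sigma^2/w+\ell^2$, and $z-ER-u=n(1-d-\mu)+7\mu$. Therefore

$$\frac{\min(1,\sqrt x)\,s}{C}\le\tau+\ell\le C(1+x)s,\qquad|z-ER-u|\le7(1+x)b.\tag{12}$$

If $Z=z$, then $R\le(n-7)-k/2$. So one half of $R$, with $h$ terms say, is at most $h-k/4$. This half is distributed as $S_h$ conditioned on an event of probability $(1-w)^h$. By (4) and Lemma P5,

$$f\le\frac{C}{\tau+\ell}\,(1-w)^{-(n-7)}\min(1,x\gamma/w).$$

Take the geometric mean of this bound and (6), and use $\omega(1-w)^{-(n-7)/2}\le x^6e^{-x/4}$. We obtain

$$\omega f\le\frac{Cx^6e^{-x/4}}{\tau+\ell}\exp\left(-\frac{|z-ER|}{4(\tau+\ell)}\right)\min(1,x\gamma/w)^{1/2}.$$

By (12),

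$$1+\frac{|u|}s\le C(1+x)\left(1+\frac{|z-ER|}{\tau+\ell}\right).$$

The exponential involving $z$ is thus at most $C(1+x)^{12}(1+|u|/s)^{-12}$. Use the lower bound for $\tau+\ell$ in (12), and absorb all powers of $1+x$ in $e^{-x/4}$. This proves the first inequality.

For the second, let $\eta=\max(s,d/w)/k$, so that $k/s=1/(\rho w\eta)$. Since $\rho\ge1$, we have $\kappa(n)\asymp\rho^{-1}(1+|n-c|/\rho)^{-2}$. The ratio $|n-c|/\rho$ equals either $x$ or $|u|/s$. Hence

$$\frac{kG}s\le\frac{C\kappa(n)}w\cdot\frac{\min(1,\gamma/w)^{1/8}}{\eta(1+x)(1+|u|/s)}.$$

Now $k\le|u|+nd\le k\eta(|u|/s+x)$, so the last denominator is at least one. This settles the case $w\ge\gamma$.

If $w<\gamma$, Lemma P5 with $y=y_7$ gives $1<\gamma/w\le3(\eta+\eta^2)$. Then $\eta\ge\frac16(\gamma/w)^{1/2}$, which settles this case too. ∎

**Proof of Lemma C3.** By (12), $s\omega\le C(\tau+\ell)$. It suffices to approximate $f$ within $C\varepsilon/(\tau+\ell)$, since $\varepsilon$ can first be divided by an absolute constant. Put

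$$\delta=\frac{\varepsilon^2}{C(1+x)},\qquad L=\lceil\varepsilon^{-1/6}\rceil,\qquad\Lambda=2+2\log\frac1\varepsilon,\qquad K=\left\lceil(L^4\Lambda/\varepsilon)^{1/3}\right\rceil,$$

with a large constant in $\delta$. As $\varepsilon\le(1+x)^{-12}$, we have $\log(1/\delta)\le C\varepsilon^{-3/4}$.

*Step 1: the lengths.* Evaluations of $A$ allow bisection of an integer interval $I_i$ containing $\ell_i$, starting from $[y_i/2,y_i]$. Stop when

$$\operatorname{diam}I_i\le\delta\min\bigl(\min I_i,\ \operatorname{dist}(u,I_i)\bigr).$$

This holds as soon as the diameter is below one, or below $(\delta/2)\min(\ell_i,|u-\ell_i|)$. The seven searches thus take $C(\log(1/\delta)+\Gamma)$ steps.

Replace the lengths $\ell_i$ by $\ell_i^+=\max I_i$, one at a time, leaving $R$ unchanged. Let $Z'$ be the current sum without box $i$. The replacement changes $f$ by at most

$$\frac{\operatorname{diam}I_i}{\ell_i}\Bigl(f+\max_{j\in I_i}P(Z'=z-j)\Bigr).$$

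By (6) and (12),

$$P(Z'=z-j)\le \frac{C(1+x)}{\tau+\ell'+|u-j|}.$$

Also, $\operatorname{diam}I_i/\ell_i\le\delta\min(1,|u-j|/\ell_i)$ for $j\in I_i$. The change is therefore at most

$$\delta f+C\delta(1+x)\min\left(\frac1{\tau+\ell'},\frac1{\ell_i}\right)\le\frac{C\varepsilon}{\tau+\ell}.$$

Let $B$ be the probability function of the sum of the seven new boxes. It remains to approximate $EB(z-R)$.

*Step 2: the law $(q_j)$.* If $b=1$, which happens exactly when $y_7=1$, then $q_0=\min(1,p_0/(1-w))$ and $q_1=1-q_0$ are known.

If $b\ge2$, then $w<A(1)\le2/3$, because $E\xi\ge\frac32A(1)$. Write $(1-w)q_j=p_j-a_j$, where $a_j=P(\xi=j,\ W\le w)$. Then $a_0=0$ and

$$w/b\ge a_1=\cdots=a_b\ge a_{b+1}\ge\cdots.$$

With $b^+=\ell_7^+$, the average of $a_1,\dots,a_{b^+}$ is the known number $(w-\Pi(b^+))/b^+$. Replacing these terms by their average gives a signed measure $\tilde q$ on $\{0,\dots,b^+\}$ with

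$$\sum_j|\tilde q_j-q_j|\le\frac{2a_1(b^+-b)}{1-w}\le6\delta w.$$

Its moments of orders 0, 1 and 2 over any interval are computable in constant time. They determine $ER$ within $C\delta xb$, and $(n-7)\sigma^2$ within $C\delta xb^2$. We thus know an integer $m$ with $|m-ER|\le\tau$, and we know $\tau$ within a factor two. The latter uncertainty only affects constants below.

*Step 3: a finite Fourier sum.* Take an integer $h\asymp\Lambda\tau$ with $h\ge\Lambda\tau$, and put $H=32h$. Let $\chi$ be the indicator of $[m-8h,m+8h]$ convolved with seven uniform laws on $\{0,\dots,h-1\}$. Then $0\le\chi\le1$. Moreover, $\chi=1$ within distance $h$ of $m$, and $\chi=0$ beyond distance $15h$. Set

$$\beta(j)=B(z-j)\chi(j),\qquad\hat\beta(\theta)=\sum_j\beta(j)e^{-\mathrm i\theta j}.$$

The function $\beta$ is an explicit piecewise polynomial of bounded degree with a bounded number of pieces. So $\hat\beta(\theta)$ is computable in constant time, by summation by parts, or by power sums when $\theta=0$. Fourier inversion modulo $H$ gives

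$$\sum_{l\in\mathbb Z}E\beta(R+lH)=\frac1H\sum_\theta\hat\beta(\theta)\varphi(\theta)^{n-7},\tag{13}$$

where $\theta$ runs over the multiples of $2\pi/H$ in $(-\pi,\pi]$.

The term $l=0$ differs from $EB(z-R)$ only through the event $|R-m|>h$. A term $l\ne0$ is at most $E[B(z-lH-R);\ |R-m|\ge17h|l|]$. By (5), the left side of (13) is within $Ce^{-\Lambda/2}/(\tau+\ell)$ of $EB(z-R)$.

Next we truncate the right side. Let $\Delta$ be the difference operator. Applying it to $i$ distinct boxes, the longest first, gives

$$\|\Delta^iB\|_1\le \frac{2^i}{\ell b^{i-1}},\qquad 1\le i\le7.$$

We also have $\|B\|_\infty\le1/\ell$, $\|\Delta^i\chi\|_\infty\le Ch^{-i}$ and $\|\Delta^i\chi\|_1\le Ch^{1-i}$. Since $h\ge b$, Leibniz's rule yields $\|\Delta^i\beta\|_1\le C/(\ell b^{i-1})$. Consequently,

$$|\hat\beta(\theta)|\le\min\left(1,\ \frac H\ell,\ \frac C{\ell|\theta|},\ \frac C{\ell b^6|\theta|^7}\right).\tag{14}$$

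Lemma P3 gives $|\varphi(\theta)|^{n-7}\le C(\tau\min(|\theta|,1/b))^{-7}$. Use the last bound of (14) when $|\theta|\ge1/b$, and the first and third otherwise. For $\tau|\theta|\ge1$, this gives

$$|\hat\beta(\theta)|\,|\varphi(\theta)|^{n-7}\le C\min(1,\tau/\ell)\,(\tau|\theta|)^{-7}.$$

Dropping the terms of (13) with $|\theta|>L/\tau$ therefore causes an error of at most $CL^{-6}/(\tau+\ell)$. At most $CL\Lambda$ terms remain.

*Step 4: the characteristic function.* Put $t_l=b^+(l/K)^3$ for $0\le l\le K$. When $t_l\le j-1<t_{l+1}$, replace $e^{\mathrm i\theta j}$ by its quadratic Taylor polynomial in $j$ about $1+t_l$. At $j=0$, keep the value 1.

We have $(j-1-t_l)^3\le343\,b^+(j-1)^2/K^3$. This is immediate for $l=0$, and follows from $t_{l+1}-t_l\le7b^+l^2/K^3$ for $l\ge1$. The replacement error is thus at most $C|\theta|^3b(j-1)^2/K^3$. For $|\theta|\le L/\tau$, the replacement is bounded by $C$, because $K\ge L$.

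Integrate it against $\tilde q$ to obtain $\tilde\varphi(\theta)$ in time $CK$. Since $\mu\le1$, we have $\sum_{j\ge1}q_j(j-1)^2\le\sigma^2$. Hence

$$(n-7)\,|\tilde\varphi(\theta)-\varphi(\theta)|\le C(L^3/K^3+\delta x).$$

The right side is bounded, so a bound of the same form holds for $|\tilde\varphi^{n-7}-\varphi^{n-7}|$. By the first two bounds in (14), the resulting error in (13) is at most

$$\frac{CL\Lambda\,(L^3/K^3+\delta x)}{\tau+\ell}.$$

With our choice of parameters, every error above is at most $C\varepsilon/(\tau+\ell)$. Steps 2–4 take time $CL\Lambda K\le C\varepsilon^{-13/18}\Lambda^{4/3}\le C\varepsilon^{-3/4}$. ∎

**Proof of Theorem C1.** The set-up explores individuals one by one, with $k$ counting those still unexplored. The remaining progeny is therefore a Lagrange variable with the updated $k$. Since $E\xi\le1$ implies $p_0\ge\Pi(1)$, each pass lowers $k$ with probability at least $1/2$. Thirteen consecutive decreases end the loop, so its expected length is bounded.

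In the main loop, $w$ has density $r$ and $n$ has law $\kappa$. Given the ranks and $n$, the variable $\Theta$ is uniform on $[0,C_1C_2r\kappa s/k]$. By Lemma C2, this interval has length at least $C_1G\ge s\omega f$. With probability one, the inner loop stops, and acceptance occurs exactly when $\Theta<s\omega f$.

By (3), an iteration thus accepts the value $n$ with probability $P(T=n)/(C_1C_2)$. The output is exact, and the expected number of iterations is $C_1C_2$.

It remains to bound the expected cost of one iteration. Given $w<1$, each $w_i$ has a nonincreasing density, so Lemma C1 covers the doublings.

The first use of Lemma C3 requires $\Theta\le C_1G^4$. For $i\ge2$, the $i$-th use requires $|\Theta-s\omega f|\le2^{2-i}G^4$. Hence the $i$-th use occurs with conditional probability at most $C2^{-i}G^3$. The conditional expected cost is at most

$$C\sum_{i\ge1}2^{-i}G^3\left(2^{3i/4}G^{-3}+\Gamma\right)\le C(1+\Gamma).$$

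To bound $E\Gamma$, fix the ranks and $0<v\le1/2$. The event $1+|u-\ell_i|\le v\ell_i$ requires $v\ell_i\ge1$ and $d>0$. It confines $n$ to at most $3v\ell_i/d$ integers. Each of them satisfies $n-c\ge u/d\ge\ell_i/(2d)$. As $\kappa(n)\le C/|n-c|$, the event has probability at most $Cv$. Thus $E\Gamma\le C$, and Wald's identity completes the proof. ∎

**Proof of Theorem C2.** The functions $M_i$ are tables of partial sums. For $Q$ we use the guide tables of Chen and Asau (1974), one for each dyadic interval. The function $Q$ is constant on $(0,p_J)$. Divide each interval $(2^{-i},2^{1-i}]$ that meets $[p_J,1)$ into $m_i+1$ equal cells, where $m_i$ counts the values $\Pi(y)$ in it. Store $Q$ at the ends of the cells.

Sequential search within a cell has bounded expected cost when the argument is uniform on one dyadic interval. Every argument of $Q$ in the algorithm has a nonincreasing density $g$. The expected cost of a call is therefore at most $C\sum_i2^{-i}g(2^{-i})\le2C$. ∎

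**Proof of Theorem C3.** Let $I=\lfloor\log_{100}(k/30)\rfloor$. For $i=1,\dots,I$, the base law has an $i$-th block, with masses $3/(4k)$ at $2\cdot100^i$ and $1/(4k)$ at $4\cdot100^i$. The remaining mass is at 0. Law $i$ is obtained by changing block $i$ to masses $1/(4k)$ at $100^i$ and $3/(4k)$ at $3\cdot100^i$.

The two versions of a block have the same moments of orders 0, 1 and 2. So the black box distinguishes law $i$ from the base law only at arguments

$$y\in[100^i,\,4\cdot100^i)\qquad\text{or}\qquad w\in[(I-i)/k,\,(I-i+1)/k).$$

These sets of calls are disjoint for different $i$.

All the laws have mean below $0.085$, so $ET\le1.1k$. By Wald's identity, individuals in blocks below $i$ have at most $0.03\cdot100^i$ children in total on average. This total is less than $100^i$ with probability at least $0.97$. As $T-k$ is the total number of children, $\lfloor(T-k)/100^i\rfloor$ is odd with probability at most $0.03$ under the base law.

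Under law $i$, exactly one ancestor belongs to block $i$ with probability at least $1/e$. The expected number of other individuals in that block is at most $0.1$. The same integer is then odd with probability at least $1/e-0.13>0.23$.

Run the generator on both laws with the same uniform variates. The runs coincide until a call from the $i$-th set is made. Under the base law, such a call must therefore occur with probability at least $1/5$. Sum over $i$. ∎

**Proof of Theorem R1.** We have $A(0+)=\Pi(0)$, $A(\infty)=0$ and $dA(y)=y\,d\nu(y)$. The jumps of $-X$ can therefore be written as $UY(W)$, where (time, $W$, $U$) now runs through a unit Poisson process on $(0,\infty)^2\times(0,1)$. The seventh smallest rank in $[0,t]$ has density $t\omega$.

Given the seven smallest ranks, $Z=-X_t$ is $R$ plus seven boxes, uniform on $[0,\ell_i]$. Here $R$ is the value at time $t$ of a Lévy process with Gaussian variance $\sigma_0^2$ and Lévy density $\nu-a$, where $a$ is the intensity of the jumps of rank at most $w$. The density $\nu-a$ is nonincreasing and vanishes beyond $b$. Let $\mu,\sigma^2,\varphi$ refer to this process at time one. Put $\tau^2=t\sigma^2+b^2$, and let $f$ be the density of $Z$ at $z=-k$.

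*The case $b>0$.* In the earlier proofs, read $t$ for both $n$ and $n-7$, integrals for sums over $j$, and densities for point probabilities. The discrete structure was used in the following places only.

(i) In Lemma P3, inequality (10) becomes

$$\int_0^y(1-\cos\theta v)\,dv\ge\frac2{\pi^2}\min(\theta^2,b^{-2})\int_0^yv^2\,dv,\qquad y\le b.$$

It holds pointwise if $|\theta|y\le\pi$, and otherwise the left side exceeds $y/2$. The Lévy–Khinchine formula gives the lemma for all real $\theta$.

(ii) In Lemma P4, the halves are the increments over the two halves of $[0,t]$. The Lévy–Khinchine formula gives the same exponential moment bound.

(iii) In Lemma P5, $D(y)$ and $V(y)$ are the mean and variance of $X_1$ after all jump sizes are capped at $y$. Capping increases $X$, so Chebyshev's inequality gives $P(X_h\ge k/4)\le64h\gamma$. The definitions give $V(k)\le V(y)+2kD(y)$ for $y\le k$, and $D(k)\le D(y)+V(y)/k$ for $y>k$.

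(iv) In Lemma C1, $m$ ranges over all integer powers of two, and $\nu(Lm)$ replaces $p_{Lm+1}$.

(v) In Lemma C2, (11) becomes $\sigma^2\le V(y_7)\le\sigma^2+wy_7^2$ and $|\mu+d|\le wy_7$. These imply (12). The factor $(1-w)^{n-7}$ becomes $e^{-x}$, and $Z=-k$ forces one half of $R$ below $-k/4$.

(vi) In Lemma C3, now $\Gamma=\sum_i\log_+(\ell_i/|u-\ell_i|)$. Its expectation is bounded as before, with lengths of intervals replacing counts of integers. In Step 2, replace $a$ on $(0,b^+]$ by its average $(w-\Pi(b^+))/b^+$, at an $L_1$ error of at most $2\delta w$. In Step 3, differences become derivatives in the sense of measures, and (13) becomes an absolutely convergent Fourier series. Step 4 is applied, with $v$ in place of $j-1$ and expansions about $t_l$, to

$$\log\varphi(\theta)=\mathrm i\theta\mu-\frac{\sigma_0^2\theta^2}2+\int_0^{b^+}(e^{\mathrm i\theta v}-1-\mathrm i\theta v)(\nu-a)(v)\,dv,$$

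$$\mu=-D(b^+)-b^+\Pi(b^+)-\int_0^{b^+}v\,a(v)\,dv .$$

On the first subinterval, only $\sigma_0^2+\int_0^{t_1}v^2\nu=V(t_1)-t_1^2\Pi(t_1)$ is needed. On the others, the moments of $\nu$ of orders 0, 1 and 2 follow from $\Pi$, $D$ and $V$. The error in $t\log\varphi$ is again at most $C(L^3/K^3+\delta x)$.

*The case $b=0$.* This occurs only when $w\ge\Pi(0)$. Boxes of length zero are dropped, $R$ is normal or constant, and $u=z-ER$. Whenever $\tau+\ell'>0$, Lemma P4 follows directly from the density bounds $1/\ell'$ and $C/\tau$. Lemma C2 then follows as before when $s>0$.

In Step 1, if $Z'$ is constant, it contributes nothing, because $I_i$ excludes $u$. Step 1 is thus unchanged. After it, $f$ is explicit if $\tau=0$ or $\ell=0$. Otherwise $\varphi$ is explicit, and Step 3 needs only the first three bounds of (14).

*The law of $T_k$.* The configurations with $s=0$ occur only when $\sigma_0=0$ and $\Pi(0)<\infty$. They describe paths without jumps. In (9), they produce the atom of mass $\alpha=\exp(-k\Pi(0)/D(0))$ at $k/D(0)$. Put $\alpha=0$ in all other cases. By (9), for almost every $k$ the rest of the law of $T_k$ has density

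$$k\int_0^\infty\omega\,E[f;\ s>0]\,dw.\tag{15}$$

To obtain this for every $k$, take such levels $k_j\to k$. The integrands converge almost everywhere in $(t,w,U_1,\dots,U_6)$. On $\{s>0\}$ they are dominated by $C_1C_2r\kappa$. These dominating functions converge pointwise, and also in $L_1$ by Scheffé's lemma. Hence (15) converges in $L_1(dt)$. The atoms converge too. Since $(T_k)$ is a subordinator, $T_{k_j}\to T_k$ in law, which proves the claim.

The main loop is entered with probability $1-\alpha$. Each iteration has bounded expected cost, as in Theorem C1, and accepts with sub-probability density equal to (15) divided by $C_1C_2$. The output is therefore exact, and the unconditional expected number of iterations is at most $C_1C_2$. Wald's identity gives the bound on the expected time. ∎

## References

Asmussen, S. and J. Rosiński (2001), Approximations of small jumps of Lévy processes with a view towards simulation, *J. Appl. Probab.* 38, 482–493.

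Bar-Lev, S.K. and A. Ridder (2018), Monte Carlo methods for insurance risk computation, arXiv:1807.02201.

Bertoin, J. (1996), *Lévy Processes*, Cambridge University Press.

Bogdan, K., T. Grzywny and M. Ryznar (2014), Density and tails of unimodal convolution semigroups, *J. Funct. Anal.* 266, 3543–3571.

Chen, H.C. and Y. Asau (1974), On generating random variates from an empirical distribution, *AIIE Trans.* 6, 163–166.

Chi, Z. (2016), On exact sampling of the first passage event of a Lévy process with infinite Lévy measure and bounded variation, *Stochastic Process. Appl.* 126, 1124–1144.

Chi, Z. (2018), Law of the first passage triple of a spectrally positive strictly stable process, arXiv:1801.06891.

Consul, P.C. and L.R. Shenton (1972), Use of Lagrange expansion for generating discrete generalized probability distributions, *SIAM J. Appl. Math.* 23, 239–248.

Devroye, L. (1986a), *Non-Uniform Random Variate Generation*, Springer.

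Devroye, L. (1986b), An automatic method for generating random variates with a given characteristic function, *SIAM J. Appl. Math.* 46, 698–719.

Devroye, L. (1988), Generating sums in constant average time, *Proc. 1988 Winter Simulation Conference*, 425–431.

Devroye, L. (1989), Random variate generators for the Poisson-Poisson and related distributions, *Comput. Statist. Data Anal.* 8, 247–278.

Devroye, L. (1992), The branching process method in Lagrange random variate generation, *Comm. Statist. Simulation Comput.* 21, 1–14.

Dwass, M. (1969), The total progeny in a branching process and a related random walk, *J. Appl. Probab.* 6, 682–686.

Ferguson, T.S. and M.J. Klass (1972), A representation of independent increment processes without Gaussian components, *Ann. Math. Statist.* 43, 1634–1643.

González Cázares, J.I., F. Lin and A. Mijatović (2023), Fast exact simulation of the first-passage event of a subordinator, arXiv:2306.06927.

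Kendall, D.G. (1957), Some problems in the theory of dams, *J. Roy. Statist. Soc. B* 19, 207–212.

Khinchine, A.Ya. (1938), On unimodal distributions, *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.* 2, 1–7.

Otter, R. (1949), The multiplicative process, *Ann. Math. Statist.* 20, 206–224.
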